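\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{LEMMA}{Lemma}[section]
\newtheorem{THEOREM}{Theorem}[section]
\newtheorem{PROBLEM}{Problem}[section]
\newtheorem{COROLLARY}{Corollary}[THEOREM]
\theoremstyle{definition}
\newtheorem{DEFINITION}{Definition}[section]
\newtheorem{HYPOTHESIS}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{OBSERVATION}{Observation}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EST}{\mathscr{E}}
\newcommand{\MES}{\mathscr{M}}
\newcommand{\NUL}{\mathscr{N}}
\newcommand{\HIL}{\mathscr{H}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\UG}{\mathscr{U}_g}
\newcommand{\TREE}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\msup}{\operatorname{msup}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hphi}{\widehat{\varphi}}

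\begin{document}

\title{Vector Locally Best Unbiased Estimation\\ without the Barankin Postulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vector Barankin theorem is extended from families with square integrable likelihood ratios to all dominated families. Necessary and sufficient conditions are given for the existence of an unbiased estimator with finite covariance, one of them a linear matrix inequality. The infimum of the covariances is determined exactly, and so are the cases in which it is attained. Under a countability hypothesis weaker than Barankin's postulate, this infimum is the Barankin bound of the model closed under dominated limits. No fixed countable number of passages to the limit suffices, and no Borel criterion for existence is possible. For a class of location families with bounded support the infimum is a Bhattacharyya matrix of explicit order.
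\end{abstract}

\section{Introduction}

An unbiased estimator of a function $g:\Theta\to\R^d$, for a family of probability measures $P_\theta$, is a solution $\psi$ of the equations $\int\psi\dd P_\theta=g(\theta)$, $\theta\in\Theta$. For $d=1$, Barankin \cite{Bar} determined when some solution has finite variance at a given point $\theta_T$, and found the least variance. The Main Theorem of Cernuschi-Fr\'{\i}as \cite[Theorem 7.3]{CF} is the vector version. It states that a solution with finite covariance exists if and only if the Barankin matrices are bounded above, and that one solution then has least covariance in the L\"owner order.

Both theorems depend on \emph{Barankin's postulate}: every $P_\theta$ has a square integrable density with respect to $P_{\theta_T}$. So do the work of Stein \cite{Stein} and the reproducing kernel theory, see \cite[Section II]{JSH}. The postulate fails for a Gaussian law with unrestricted unknown variance, for the exponential distribution, and whenever some $P_\theta$ has mass outside the support of $P_{\theta_T}$. Discarding the offending test points still gives a lower bound. But that bound need not be the infimum, and its finiteness no longer implies existence, see Observation \ref{obs:fail}.

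The closest results without the postulate that I know are the following. Takeuchi and Akahira \cite{TA} treat finitely many unbiasedness constraints. Pitcher \cite{Pit} and Le Cam \cite{LC} allow infinitely many, for estimators whose moments are bounded over the whole family. Isii \cite{Isii} studies variance bounds by convex duality. Akahira, Puri and Takeuchi \cite{APT} show that a Bhattacharyya bound is sharp in one-dimensional examples with moving support.

Here the problem is solved for every dominated family. The set $\Theta$ is arbitrary, and only integrability is required away from $\theta_T$. The Main Theorem, Theorem \ref{th:main}, repairs the criterion of \cite{CF} in two ways. The first adds a damped mixture of the test densities to the denominator of the Barankin matrix, and gives the optimal covariance from above. The second closes the linear span of the model \emph{before} selecting its square integrable elements, and gives the same covariance from below. The theorem of \cite{CF} and the finite case are corollaries.

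Section \ref{sec:form} states the problem, and Section \ref{sec:mb} introduces the matrices. Section \ref{sec:fa} defines the closure. Section \ref{sec:rep} proves a representation theorem, describes the closure by iterated dominated convergence, and shows that this description cannot be shortened. Section \ref{sec:opt} finds the optimal covariance and evaluates it for location families. Section \ref{sec:lmi} proves the linear matrix inequality (LMI) criterion and collects the results. The less elementary classical theorems that are used are stated in the Appendix.

\section{Formalization of the estimation problem}\label{sec:form}

\subsection{Measure theoretic setup}

Let $P_\theta$, $\theta\in\Theta$, be probability measures on a measurable space $\mathcal X$, with expectations $\E_\theta$. Fix $\theta_T\in\Theta$. Write $P=P_{\theta_T}$ and $\E=\E_{\theta_T}$, and let $\Cov$ denote covariance under $P$. The norm of $L_2(P)$ is $\|\cdot\|_2$, the Euclidean norm is $\|\cdot\|$, and matrix inequalities refer to the L\"owner order. The measure with density $u$ with respect to $Q$ is written $uQ$.

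Let $\EST$ be the space of real measurable functions that belong to $L_2(P)$ and to every $L_1(P_\theta)$. Two functions are identified if they agree $P_\theta$-a.e.\ for all $\theta$. Put
\[
\UG=\{\psi\in\EST^d:\E_\theta\psi=g(\theta)\ \forall\theta\},\qquad
\NUL=\{f\in\EST:\E_\theta f=0\ \forall\theta\}.
\]
As in \cite{CF}, the centered versions of $g$ and $\psi$ are $h=g-g(\theta_T)$ and $\varphi=\psi-g(\theta_T)$. A \emph{weight} is a function $w\in\EST$ with $w\ge1$.

Let $\MES$ be the linear space of signed measures $\mu$ such that
\begin{equation}\label{eq:M}
|\mu|\le uP+K\sum_{\theta\in F}P_\theta
\end{equation}
for some nonnegative $u\in L_2(P)$, some $K\ge0$ and some finite $F\subseteq\Theta$. Every $f\in\EST$ is integrable with respect to every $\mu\in\MES$.

\subsection{Hypotheses}

The following is assumed throughout, except in Observation \ref{obs:undom}.

\begin{HYPOTHESIS}\label{hyp:dom}
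The $P_\theta$ have densities $p_\theta$ with respect to some $\sigma$-finite measure $\lambda$. We write $p=p_{\theta_T}$.
\end{HYPOTHESIS}

It is not assumed that $P_\theta\ll P$, nor that the $P_\theta$ are distinct. The next hypothesis is in force only where it is named.

\begin{HYPOTHESIS}\label{hyp:count}
There is a sequence $\theta_1,\theta_2,\ldots$ in $\Theta$ such that, with $R_n=P_{\theta_1}+\dots+P_{\theta_n}$, each $P_\theta$ satisfies $P_\theta\le uP+KR_n$ for some $u\in L_2(P)$, $K\geq0$ and $n$, all depending on $\theta$.
\end{HYPOTHESIS}

\begin{OBSERVATION}
Hypothesis \ref{hyp:count} holds under Barankin's postulate, with $K=0$, and for every countable $\Theta$. It holds for an exponential family $p_\theta\propto\exp(\theta^\top t(x))$ whenever $\Theta\subseteq\R^k$ lies in the interior of its convex hull. Indeed, $\Theta$ is then contained in the convex hull of a countable dense subset of itself, and the exponential is convex.
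\end{OBSERVATION}

\subsection{The Main Problem}

Following \cite{CF}, the \emph{matrix-supreme} ($\msup$) of a collection of symmetric matrices is an upper bound which is a limit of members of the collection. It is a \emph{matrix-maximum} if it is a member. The \emph{matrix-infimum} is defined likewise. An estimator in $\UG$ is \emph{Barankin-efficient} if its covariance is a lower bound for the covariances of all estimators in $\UG$.

\begin{PROBLEM}[Main Problem]
Decide whether $\UG$ is empty. If it is not, find the matrix-infimum of the covariances of its elements, and decide whether it is attained.
\end{PROBLEM}

\section{Matrix bounds}\label{sec:mb}

The data of the problem are recorded in the linear space
\[
\Gamma=\operatorname{span}\{(P_\theta,h(\theta)):\theta\in\Theta\}\subseteq\MES\times\R^d .
\]

\begin{DEFINITION}\label{def:W}
Let $\Lambda\subseteq\MES\times\R^d$ be a linear subspace containing $(P,0)$, and let $Q\ge P$ be a finite measure. Put
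\[
\Lambda[Q]=\{(u,v)\in L_2(Q)\times\R^d:(uQ,v)\in\Lambda\}.
\]
Let $\W(\Lambda,Q)$ be the collection of the matrices
\[
VB^{-1}V^\top,\qquad V=(v_1,\dots,v_n),\qquad B_{ij}=\int u_iu_j\dd Q,
\]
where $n\geq1$, $(u_i,v_i)\in\Lambda[Q]$ and $\det B\ne0$. Write $\W(\Lambda)=\W(\Lambda,P)$.
\end{DEFINITION}

Under the postulate, $\W(\Gamma)$ is the collection $\W_A$ of \cite{CF}. The next lemma is the Hilbert space content of that paper, and item 2 is its Helly--Riesz--Banach--Barankin (HRBB) condition. A proof is included because we need it for other spaces than $\Gamma$.

\begin{LEMMA}\label{lem:hilbert}
For $\Lambda$ and $Q$ as in Definition \ref{def:W}, the following are equivalent.
\begin{enumerate}
\item $\W(\Lambda,Q)$ is bounded above.
\item There is $K$ with $\|v\|\le K\|u\|_{L_2(Q)}$ for all $(u,v)\in\Lambda[Q]$.
\item There is $\varphi\in L_2(Q)^d$ with $v=\int\varphi u\dd Q$ for all $(u,v)\in\Lambda[Q]$.
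\end{enumerate}
In that case let $\hphi$ be the componentwise projection of $\varphi$ on the closure of the set of functions $u$ occurring in $\Lambda[Q]$. Then $\hphi$ also satisfies item 3, and
\[
\msup\W(\Lambda,Q)=\int\hphi\hphi^\top\dd Q\le\int\varphi\varphi^\top\dd Q .
\]
\end{LEMMA}

\begin{proof}
Let $C$ be an upper bound. Taking $n=1$ gives item 2 for $u\ne0$, with $K^2=\operatorname{Tr}C$. If $(0,v)\in\Lambda[Q]$, apply this to $(\mathrm dP/\mathrm dQ,tv)$ and let $t\to\infty$, to get $v=0$.

Under item 2 the map $u\mapsto v$ is well defined, linear and bounded. The Riesz theorem, applied to each component, gives item 3.

Assume item 3, which clearly passes to $\hphi$. The projection of $\hphi$ on the span of $u_1,\dots,u_n$ is $VB^{-1}(u_1,\dots,u_n)^\top$, and its matrix of second moments is $VB^{-1}V^\top$. A projection decreases the matrix of second moments, by Pythagoras' theorem. This gives item 1 and the inequalities. The span can be chosen to approximate the components of $\hphi$ arbitrarily well, which gives the matrix-supreme.
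\end{proof}

\begin{OBSERVATION}\label{obs:fail}
Without the postulate, $\W(\Gamma)$ decides neither existence nor the optimal covariance. Let $P_\theta=N(0,\theta)$, $\Theta=\{1\}\cup(2,\infty)$ and $\theta_T=1$. In a finite combination the largest variance governs the tails, so only the multiples of $P$ have densities in $L_2(P)$. Thus $\W(\Gamma)=\{0\}$ for every $g$. But a discontinuous $g$ has no unbiased estimator, and for $g(\theta)=\theta$ the least variance is $2$, since $X^2$ is complete and sufficient.
\end{OBSERVATION}

The first repair changes the reference measure.

\begin{DEFINITION}[Regularized Barankin matrices]\label{def:reg}
For a weight $w$ put $D_\theta=(w\,\E_\theta w)^{-1}P_\theta$. Let $F\subseteq\Theta$ be finite and contain $\theta_T$, and let $t=(t_\theta)_{\theta\in F}$ be a probability vector with positive entries. Put
\[
\Gamma^F=\operatorname{span}\{(P_\theta,h(\theta)):\theta\in F\},\qquad
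Q_{F,t}=P+\sum_{\theta\in F}t_\theta D_\theta .
\]
Define $\W_w$ as the union of the collections $\W(\Gamma^F,Q_{F,t})$ over all $F$ and $t$.
\end{DEFINITION}

The density $q$ of $Q_{F,t}$ is at least $t_\theta p_\theta/(w\,\E_\theta w)$. Therefore
\begin{equation}\label{eq:finite}
\int p_\theta^2/q\dd\lambda\le(\E_\theta w)^2/t_\theta<\infty,\qquad\theta\in F,
\end{equation}
with $0/0=0$. So every test point is admissible. The members of $\W_w$ have the same form as in \cite{CF}, namely
\[
GA^\top(ABA^\top)^{-1}AG^\top,\qquad
B_{\theta\theta'}=\int\frac{p_\theta\,p_{\theta'}}
{p+w^{-1}\sum_{\tau\in F}t_\tau p_\tau/\E_\tau w}\dd\lambda ,
\]
where $G$ has columns $h(\theta)$, $\theta\in F$, and $A$ is any matrix with $\det(ABA^\top)\neq0$.

\section{Functional analysis setup}\label{sec:fa}

The second repair enlarges $\Gamma$. Let $\Lambda$ be any linear subspace of $\MES\times\R^d$.

\begin{DEFINITION}
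A function $\varphi\in\EST^d$ \emph{represents} $\Lambda$ if $v=\int\varphi\dd\mu$ for all $(\mu,v)\in\Lambda$. The space $\Lambda$ is \emph{compatible} if $(0,v)\in\Lambda$ implies $v=0$. The \emph{closure} $\overline\Lambda$ is taken in the locally convex topology of $\MES\times\R^d$ given by the seminorms
\begin{equation}\label{eq:semi}
\int w\dd|\mu|+\|v\|,\qquad w\text{ a weight}.
\end{equation}
\end{DEFINITION}

Thus $\psi\in\UG$ if and only if $\varphi$ represents $\Gamma$. The next construction refers to neither weights nor estimators.

\begin{DEFINITION}
A pair $(\mu,v)$ is the \emph{dominated limit} of a sequence $(\mu_n,v_n)$ if $v_n\to v$, the densities of $\mu_n$ converge $\lambda$-a.e.\ to that of $\mu$, and $|\mu_n|\le\nu$ for a single $\nu\in\MES$. Put $\Lambda_0=\Lambda$. For an ordinal $\alpha$, let $\Lambda_{\alpha+1}$ be the set of dominated limits of sequences in $\Lambda_\alpha$. At limit ordinals take unions.
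\end{DEFINITION}

The $\Lambda_\alpha$ form an increasing family of linear spaces. They lie in $\overline\Lambda$, by Lebesgue's theorem. If $\omega_1$ is the first uncountable ordinal, then $\Lambda_{\omega_1}$ is the smallest space that contains $\Lambda$ and is closed under dominated limits.

\section{Generalized representation theorem}\label{sec:rep}

\subsection{The Theorem}

Write
\[
\Lambda^\circ=\Bigl\{(f,c)\in\EST\times\R^d:\int f\dd\mu=c^\top v\ \text{ for all }(\mu,v)\in\Lambda\Bigr\}.
\]

\begin{THEOREM}\label{th:rep}
Let $\Lambda$ be a linear subspace of $\MES\times\R^d$.
\begin{enumerate}
\item A pair $(\mu,v)\in\MES\times\R^d$ lies in $\overline\Lambda$ if and only if $\int f\dd\mu=c^\top v$ for all $(f,c)\in\Lambda^\circ$.
\item Some $\varphi$ represents $\Lambda$ if and only if $\overline\Lambda$ is compatible. In that case $\overline\Lambda$ consists of the pairs $(\mu,\int\varphi\dd\mu)$, $\mu\in\MES$, such that $\int f\dd\mu=0$ whenever $(f,0)\in\Lambda^\circ$.
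\item Under Hypothesis \ref{hyp:count}, $\overline\Lambda=\Lambda_{\omega_1}$.
\end{enumerate}
\end{THEOREM}

Items 1 and 2 are separation arguments. Item 3 adapts the transfinite weak$^*$ sequential closures of Mazurkiewicz and Banach, see \cite{Ost}.

\subsection{Proof of the representation theorem}

\subsubsection{The continuous functionals}
Each $f\in\EST$ defines a continuous functional $\mu\mapsto\int f\dd\mu$, since $1+|f|$ is a weight. Conversely, let $\ell$ be a continuous linear functional on $\MES$. Sums of weights are weights, so $|\ell(\mu)|\le\int w\dd|\mu|$ for one weight $w$. Embed $\MES$ in $L_1(\lambda)$ by $\mu\mapsto w\,\mathrm d\mu/\mathrm d\lambda$. The Hahn--Banach theorem and $L_1(\lambda)^*=L_\infty(\lambda)$ give a function $r$ with $|r|\le1$ and $\ell(\mu)=\int rw\dd\mu$. Here $rw\in\EST$.

The closure of a subspace is the intersection of the kernels of the continuous functionals that vanish on it. This proves item 1.

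\subsubsection{Existence of the representation}
The vectors $c$ occurring in $\Lambda^\circ$ form a subspace $Y$ of $\R^d$. By item 1, $(0,v)\in\overline\Lambda$ if and only if $v\perp Y$. So $\overline\Lambda$ is compatible if and only if $Y$ contains the $d$ coordinate vectors, that is, if and only if some $\varphi$ represents $\Lambda$. In that case
\[
\Lambda^\circ=\{(c^\top\varphi+f,c):c\in\R^d,\ (f,0)\in\Lambda^\circ\},
\]
and item 1 gives the rest of item 2.

\subsubsection{Dominated limits generate the closure}
Under Hypothesis \ref{hyp:count} we have $\EST=L_2(P)\cap\bigcap_nL_1(R_n)$, and a set that is null for $P$ and all $R_n$ is null for all $P_\theta$. Hence $\EST$ is a Fr\'echet space with the increasing seminorms $\|f\|_2+\int|f|\dd R_n$. Every element of $\MES$ is a continuous functional on it.

Conversely, consider a functional bounded by $K$ times the $n$-th seminorm. The Hahn--Banach theorem in $L_2(P)\oplus L_1(R_n)$ shows that it is given by a measure $uP+rR_n$, with $\|u\|_2\le K$ and $|r|\le K$. Thus $\MES\times\R^d$ is the dual of $\EST\times\R^d$. By item 1, $\overline\Lambda$ is the weak$^*$ closure of $\Lambda$. It remains to show that $\Lambda_{\omega_1}$ is weak$^*$ closed.

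In the Hilbert space $L_2(P)\times L_2(R_n)\times\R^d$ consider the bounded closed convex set
\[
Z_n=\{(u,r,v):\|u\|_2\le n,\ |r|\le n,\ \|v\|\le n\},
\]
and the map $\iota_n(u,r,v)=(uP+rR_n,v)$ on $Z_n$. Since the $R_n$ increase, the preceding paragraph shows that the polar of any neighborhood of zero lies in some $\iota_n(Z_n)$.

The map $\iota_n$ is continuous from the weak to the weak$^*$ topology. Indeed, for $f\in\EST$, truncating $f$ exhibits $r\mapsto\int fr\dd R_n$ as a uniform limit on $\{|r|\le n\}$ of weakly continuous functions.

The convex set $\iota_n^{-1}(\Lambda_{\omega_1})\subseteq Z_n$ is norm closed. To see this, take a convergent sequence $(u_j,r_j,v_j)$ in it. Along a subsequence, $u_j$ converges $P$-a.e., $\sup_j|u_j|\in L_2(P)$, and $r_j$ converges $R_n$-a.e. The image of the limit is then the dominated limit of the images.

So this set is weakly compact, and its image $\iota_n(Z_n)\cap\Lambda_{\omega_1}$ is weak$^*$ compact. By the Krein--\v Smulian theorem, Theorem \ref{app:KS}, $\Lambda_{\omega_1}$ is weak$^*$ closed. \qed

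\subsection{The iteration cannot be shortened}

One may hope that a single passage to the limit is enough, or that some other countable list of inequalities decides existence. The next theorem excludes both, even when all the laws are mutually absolutely continuous. Subspaces of $\ell_1$ with long chains of weak$^*$ sequential closures are due to McGehee, and Humphreys and Simpson built them from well-founded trees, see \cite{HS,Ost}. The use of trees below follows that idea.

\begin{THEOREM}\label{th:sharp}
Let $d=1$ and let the sample space be countably infinite.
\begin{enumerate}
\item For each countable ordinal $\alpha$ there are two problems, each with countably many mutually absolutely continuous laws, for which $\W(\Gamma_\alpha)=\{0\}$. In the first, $\UG$ is empty. In the second, $\UG$ has exactly one element, and its variance is positive.
\item Fix a countably infinite $\Theta$ and $\theta_T\in\Theta$. In the Polish space of all problems $((P_\theta),g)$, a closed subset of $\ell_1^\Theta\times\R^\Theta$, those with $\UG\ne\emptyset$ form a complete analytic set. In particular this set is not Borel.
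\item There is a problem with uncountably many mutually absolutely continuous laws for which $\W(\Gamma_{\omega_1})=\{0\}$ and $\UG=\emptyset$. So Hypothesis \ref{hyp:count} cannot be omitted in Theorem \ref{th:rep}.
\end{enumerate}
\end{THEOREM}

\begin{proof}
a) \emph{The construction.} Let $\mathbb S$ be the set of finite sequences of natural numbers, with root $\varnothing$, and let $t^-$ be the parent of $t\ne\varnothing$. The sample space is $\mathbb S$ with one additional point $o$. Choose $m_s>0$ with $\sum_s m_s\le1/2$. Put $P\{s\}=m_s^3$, and give the remaining mass to $o$. For a nonempty tree $\TREE\subseteq\mathbb S$ and $s\in\mathbb S$ define
\[
\mu_s=m_s\delta_s-\sum_{t\in\TREE,\ t^-=s}m_t\delta_t,\qquad
P_s=\frac{P-\frac12m_s^2\mu_s}{z_s},\qquad P_*=\frac{P+\delta_\varnothing}2,
\]
where $z_s>0$ normalizes $P_s$. All these laws charge every point.

Let $\Theta=\mathbb S\cup\{\theta_T,*\}$. Let $g(\varnothing)=-m_\varnothing^2/(2z_\varnothing)$, and $g=0$ elsewhere. Then $\Gamma$ is spanned by
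\begin{equation}\label{eq:gen}
(P,0),\qquad(\delta_\varnothing,0),\qquad(\mu_\varnothing,1),\qquad(\mu_s,0)\quad(s\ne\varnothing).
\end{equation}
Put $x_s=m_s\psi(s)$. Then $\psi\in\UG$ means that $\sum_s m_sx_s^2<\infty$, $\E\psi=0$, $x_\varnothing=0$, and
\begin{equation}\label{eq:flow}
x_s-\sum_{t\in\TREE,\ t^-=s}x_t=1_{\{s=\varnothing\}},\qquad s\in\mathbb S,
\end{equation}
with absolutely convergent sums. The condition $\E\psi=0$ only fixes $\psi(o)$.

b) \emph{Item 2.} In a solution, some child of the root in $\TREE$ has $x_t\ne0$. Every nonroot node with $x_s\neq0$ again has such a child. So $\TREE$ has an infinite branch. Conversely, given an infinite branch, put $x_s=-1$ on its nonroot nodes and $x_s=0$ elsewhere. This is a solution.

Thus $\UG\ne\emptyset$ exactly when $\TREE$ has an infinite branch, and the problem depends continuously on $\TREE$. The solvable problems form an analytic set, because the relation $\psi\in\UG$ is Borel in $((P_\theta),g,\psi)$. Theorem \ref{app:tree} now gives item 2.

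c) \emph{Item 1.} For $(\mu,v)\in\MES\times\R$ define numbers $a_t$, $t\in\TREE$, by
\[
a_\varnothing=v,\qquad
a_t=a_{t^-}+\frac1{m_t}\Bigl(\mu\{t\}-\frac{\mu\{o\}}{P\{o\}}P\{t\}\Bigr).
\]
Each $a_t$ is linear in $(\mu,v)$ and is preserved under dominated limits. In \eqref{eq:gen}, the generator containing $\mu_s$ with $s\in\TREE$ has $a=1_{\{s\}}$. The other generators have $a=0$.

We have $|u(t)|P\{t\}\le\|u\|_2m_t^{3/2}$, and $P_s\le P/z_s$ outside the children of $s$. So for each nonnegative $\nu\in\MES$ there are a finite set $F_\nu\subseteq\mathbb S$ and a constant $K_\nu$ such that
\begin{equation}\label{eq:incr}
|a_t-a_{t^-}|\le K_\nu m_t^{1/2}\qquad\text{if }|\mu|\le\nu\text{ and }t^-\notin F_\nu .
\end{equation}
If $\nu=uP$ with $u\in L_2(P)$, then $F_\nu$ may be taken empty.

Put $\TREE^0=\TREE$. Let $\TREE^{\beta+1}$ consist of the nodes of $\TREE^\beta$ with infinitely many children in $\TREE^\beta$, and take intersections at limit ordinals. We claim that for each element of $\Gamma_\beta$,
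\begin{equation}\label{eq:claim}
a_s=0\quad\text{for all but finitely many }s\in\TREE^\beta .
\end{equation}
This is true for $\beta=0$, and it passes to limit ordinals. Suppose it holds for $\beta$. Let $(\mu,v)\in\Gamma_\beta$ with $|\mu|\le\nu$, and let $s\in\TREE^{\beta+1}\setminus F_\nu$. Infinitely many children $t$ of $s$ have $a_t=0$, and $m_t\to0$ along them. By \eqref{eq:incr},
\begin{equation}\label{eq:step}
a_s=0\quad\text{for all }s\in\TREE^{\beta+1}\setminus F_\nu .
\end{equation}
The exceptional set depends only on $\nu$, so \eqref{eq:step} passes to dominated limits. This proves \eqref{eq:claim} for $\beta+1$.

Given $\alpha$, let $\TREE$ consist of the sequences $((\beta_1,n_1),\dots,(\beta_j,n_j))$ with $\alpha\ge\beta_1>\dots>\beta_j$ and $n_i\in\N$. The alphabet is countable and is identified with $\N$. This tree has no infinite branch. By induction on $\beta$, a node whose last ordinal is at least $\beta$ lies in $\TREE^\beta$; here the root is assigned the ordinal $\alpha+1$. So $\varnothing\in\TREE^{\alpha+1}$.

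If $(u,v)\in\Gamma_\alpha[P]$, then \eqref{eq:step} with $\nu=|u|P$ gives $v=a_\varnothing=0$. Hence $\W(\Gamma_\alpha)=\{0\}$, while $\UG=\emptyset$ by b).

For the second problem delete the index $*$. This can only shrink $\Gamma_\alpha$, and it removes the condition $x_\varnothing=0$. Since there is no infinite branch, \eqref{eq:flow} has the unique solution $x=1_{\{\varnothing\}}$. The corresponding $\psi$ is nonzero and has mean zero, so its variance is positive.

d) \emph{Item 3.} On the set of finite binary strings let $P\{s\}$ be proportional to $8^{-|s|}$. For each infinite binary string $\theta$, with initial segments $\theta|n$, put
\[
P_\theta=\tfrac12P+\tfrac14\sum_{n\ge0}2^{-n}\delta_{\theta|n}.
\]
If $\mu$ satisfies \eqref{eq:M} and $\theta\notin F$, then $\mu\{\theta|n\}=O(8^{-n/2})=o(2^{-n})$. So a finite combination that satisfies \eqref{eq:M} involves only $P$ and the $P_\theta$ with $\theta\in F$. A dominated sequence in $\Gamma$ therefore stays in a finite dimensional subspace. For every $g$ it follows that $\Gamma_{\omega_1}=\Gamma$ and $\W(\Gamma)=\{0\}$. There are only continuum many estimators, and more functions $g$ than that, so some $\UG$ is empty.
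\end{proof}

\section{Optimal covariance}\label{sec:opt}

\subsection{The matrix-infimum and its attainment}

Let $\HIL$ be the orthogonal complement of $\NUL$ in $L_2(P)$. The projection on $\HIL$ is the classical device of local unbiased estimation. Theorem \ref{th:rep} expresses it in terms of $\overline\Gamma$.

\begin{THEOREM}\label{th:opt}
Let $\psi\in\UG$, let $\hphi$ be the componentwise projection of $\varphi$ on $\HIL$, and put $C_*=\E[\hphi\hphi^\top]$.
\begin{enumerate}
\item $\overline\Gamma[P]=\{(u,\E[\hphi u]):u\in\HIL\}$. In particular, $\hphi$ does not depend on $\psi$.
\item $C_*$ is the matrix-maximum of $\W(\overline\Gamma)$, and the matrix-infimum of the covariances of the estimators in $\UG$.
\item A Barankin-efficient estimator exists if and only if the closure of
\[
\Gamma'=\Gamma+\{(uP,0):u\in L_2(P),\ u\perp\HIL\}
\]
is compatible. If $P_\theta\ll P$ for all $\theta$, this happens if and only if $\hphi+g(\theta_T)\in\UG$.
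\end{enumerate}
\end{THEOREM}

\begin{proof}
We have $(f,0)\in\Gamma^\circ$ exactly when $f\in\NUL$. So item 1 follows from item 2 of Theorem \ref{th:rep}. Lemma \ref{lem:hilbert} then gives $C_*=\msup\W(\overline\Gamma)$. It is attained by taking for $u_1,\dots,u_n$ a basis of the span of the constant $1$ and the components of $\hphi$.

For every $\psi\in\UG$,
\begin{equation}\label{eq:pyth}
\Cov(\psi)=C_*+\E[(\varphi-\hphi)(\varphi-\hphi)^\top]\ge C_* .
\end{equation}
The components of $\varphi-\hphi$ lie in $\HIL^\perp$, which is the closure of $\NUL$ in $L_2(P)$. Choose $f_n\in\NUL^d$ converging to $\varphi-\hphi$ in $L_2(P)^d$. Then $\psi-f_n\in\UG$ and $\Cov(\psi-f_n)\to C_*$. This proves item 2.

By item 2 and \eqref{eq:pyth}, an estimator in $\UG$ is efficient exactly when $\varphi=\hphi$ $P$-a.e. This says that the components of $\varphi$ lie in $\HIL$, that is, that $\varphi$ represents $\Gamma'$. Apply Theorem \ref{th:rep} to $\Gamma'$. If all $P_\theta\ll P$, an estimator is determined by its class in $L_2(P)^d$, which gives the last assertion.
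\end{proof}

\subsection{Location families with bounded support}

The optimal covariance can be evaluated in a class of models to which the classical bound gives no information. Let $\rho,r\in C^\infty(\R^k)$ with $r>0$. Suppose that $U=\{\rho>0\}$ is nonempty and bounded, and that $\nabla\rho\ne0$ on $\{\rho=0\}$. Let $\gamma\ge0$, and let
\[
p=r\rho^\gamma\ \text{ on }U,\qquad p=0\ \text{ outside }U,
\]
be a Lebesgue probability density. One vector $X$ is observed, with density $p_\theta(x)=p(x-\theta)$. Here $\Theta=\R^k$ and $\theta_T=0$.

Let $N$ be the largest integer strictly smaller than $(\gamma+1)/2$. For multi-indices $j$ with $|j|\le N$ put $s_j=\partial_\theta^jp_\theta|_{\theta=0}/p$ on $U$.

\begin{THEOREM}\label{th:loc}
In this model $\W(\Gamma)=\{0\}$ for every $g$. Suppose that $\UG\ne\emptyset$. If $N=0$, then $C_*=0$. If $N\ge1$, then $g$ is of class $C^N$ and
\[
C_*=\Delta B^{-1}\Delta^\top\in\W(\Gamma_1),
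\]
where $\Delta$ has columns $\partial^jg(0)$ and $B_{ij}=\E[s_is_j]$, for $1\le|i|,|j|\le N$.
\end{THEOREM}

So the sharpness found in one-dimensional examples in \cite{APT} holds in every dimension, for every such support and every estimable vector function. The division of Laplace transforms in the proof is a method of the theory of convolution equations, see Malgrange \cite{Mal}.

\begin{proof}
For a unit vector $e\in\R^k$ let $x_e$ maximize $e^\top x$ on $\overline U$. Then $\rho(x_e)=0$, and $\nabla\rho(x_e)$ is a negative multiple of $e$.

a) \emph{The classical bound vanishes.} Consider $\sum a_ip_{\theta_i}$ with distinct $\theta_i$ and nonzero $a_i$. Suppose that $\theta_1$ has maximal norm and is nonzero, and take $e=\theta_1/\|\theta_1\|$. Near $x_e+\theta_1$, the density $p$ and all terms but the first vanish. So the combination is not absolutely continuous with respect to $P$. Hence $\W(\Gamma)=\{0\}$.

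b) \emph{The $s_j$ lie in $\HIL$.} This is clear for $s_0=1$. The density $p$ is bounded, has compact support, and is bounded away from zero on a ball. So $\EST=L_2(P)\cap L_{1,\mathrm{loc}}(\R^k)$, and $\MES$ contains all measures with bounded densities of compact support.

If $N\ge1$, then $\gamma>2N-1\ge N$. So $p$ is of class $C^N$, and so is $g(\theta)=\int\psi p_\theta\dd x$. Iterated difference quotients in $\theta$ of order at most $N$ converge uniformly, with supports in a fixed compact set. Hence
\begin{equation}\label{eq:der}
(s_jP,\partial^jg(0))\in\Gamma_1,\qquad1\le|j|\le N.
\end{equation}
Also $s_j=O(\rho^{-N})$ on $U$ and $\gamma-2N>-1$, so $s_j\in L_2(P)$. By Theorem \ref{th:opt}, $s_j\in\HIL$.

For $u\in L_2(P)$ and $z\in\mathbb C^k$ put $M_u(z)=\E[u\exp(z^\top X)]$, and let $M=M_1$. Then $M_{s_j}(z)=z^jM(z)$. So the $s_j$ are linearly independent, and $\E s_j=0$ for $j\ne0$.

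c) \emph{For $u\in\HIL$, the quotient $M_u/M$ is a polynomial.} Fix a real unit vector $e$. For complex $t$ we have
\[
\E_\theta\exp(te^\top X)=\exp(te^\top\theta)M(te).
\]
Suppose that $t\mapsto M(te)$ has a zero of order $l$ at $t_0$. Differentiating in $t$ shows that the real and imaginary parts of $(e^\top x)^i\exp(t_0e^\top x)$ lie in $\NUL$ for $0\le i<l$. They are orthogonal to $u$. Hence $J_e(t)=M_u(te)/M(te)$ is entire.

Put $b=e^\top x_e$. For large real $t$, on the ball with center $x_e-e/t$ and radius $1/(2t)$, we have $\rho\ge c/t$ and $e^\top x\ge b-3/(2t)$, with $c>0$. Thus, with $c'>0$,
\[
M(te)\ge c't^{-\gamma-k}\exp(tb),\qquad|M_u(te)|\le\|u\|_2\exp(tb).
\]
The same argument applies to $-e$, so $J_e(t)=O(|t|^{\gamma+k})$ on the real axis. In each half-plane $\pm\operatorname{Re}t>0$, $J_e$ is a quotient of bounded analytic functions: multiply the numerator and the denominator by $\exp(\mp Rt)$, with $R=\sup_U\|x\|$. By Lemma \ref{app:entire}, $J_e$ is a polynomial of degree at most $\gamma+k$.

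Since $M(0)=1$, the function $J=M_u/M$ is analytic near $0\in\mathbb C^k$. Its homogeneous Taylor terms of degree greater than $\gamma+k$ vanish at every real unit vector, so they vanish identically. Thus $J$ is a real polynomial and $M_u=JM$ everywhere. By uniqueness of Fourier transforms,
\begin{equation}\label{eq:J}
\int\phi\,up\dd x=\int(J(\partial)\phi)\,p\dd x,\qquad\phi\in C_c^\infty(\R^k).
\end{equation}

d) \emph{The degree is at most $N$.} Suppose that $J$ has degree $n\geq1$ and leading form $J_n$. Choose $e$ with $J_n(e)\ne0$. Let $\chi\ge0$ be a test function, positive at $x_e$, supported in a neighborhood of $x_e$ on which $J_n(\nabla\rho)$ has constant sign and $\rho$ can be used as a coordinate. The function $t^\gamma1_{\{t>0\}}$ is not a polynomial. So there is $\eta\in C_c^\infty(\R)$ with $\int_0^\infty t^\gamma\eta^{(n)}(t)\dd t\ne0$.

Use $\phi=\chi\,\eta(\rho/\epsilon)$ in \eqref{eq:J}. It is supported in a strip $|\rho|\le K\epsilon$, whose probability is $O(\epsilon^{\gamma+1})$. On that strip,
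\[
J(\partial)\phi=\epsilon^{-n}\chi J_n(\nabla\rho)\,\eta^{(n)}(\rho/\epsilon)+O(\epsilon^{1-n}).
\]
After the substitution $\rho=\epsilon t$, the right side of \eqref{eq:J} is $\epsilon^{\gamma+1-n}(a+o(1))$ with $a\ne0$. By the Cauchy--Schwarz inequality, the left side is at most
\[
\|u1_{\{\rho\le K\epsilon\}}\|_2\;O(\epsilon^{(\gamma+1)/2})=o(\epsilon^{(\gamma+1)/2})
\]
in absolute value. Hence $n<(\gamma+1)/2$, that is, $n\le N$.

Comparing transforms, every $u\in\HIL$ is a combination of the $s_j$, $|j|\le N$. These functions are therefore a basis of $\HIL$. We have $\E\varphi=0$, and $\E[\varphi s_j]=\partial^jg(0)$ for $j\neq0$. The formula for $C_*$ follows, and \eqref{eq:der} shows that $C_*\in\W(\Gamma_1)$.
\end{proof}

\begin{OBSERVATION}\label{obs:noatt}
Let $1<\gamma\le3$ and $g(\theta)=\theta$, so that $X-\E X\in\UG$. Then $C_*$ is the Cram\'er--Rao matrix $B^{-1}$. It is not attained, because $\hphi=-B^{-1}\nabla p/p$ has size comparable to $1/\rho$ near the boundary of $U$ and is not locally integrable. So in the general theorem the efficient estimator of \cite{CF} must be replaced by a matrix-infimum.
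\end{OBSERVATION}

\section{LMI equivalent formulation}\label{sec:lmi}

\subsection{Equivalence of the regularized LMI bound and existence}

The damping in Definition \ref{def:reg} turns the requirement of finite first moments into a uniform bound on second moments. After this reduction, minimax and compactness arguments of the kind used for uniformly bounded moments in \cite{LC,Pit} become available.

\begin{THEOREM}\label{th:lmi}
\begin{enumerate}
\item Let $\psi\in\UG$, $0<\epsilon\le1$ and $w=(1+\|\varphi\|)/\epsilon$. Then $\Cov(\psi)+\epsilon^2I$ is an upper bound for $\W_w$.
\item If $w$ is a weight and $C$ is an upper bound for $\W_w$, then $\UG\ne\emptyset$ and $C_*\le C$.
\end{enumerate}
\end{THEOREM}

\begin{proof}
For item 1, we have $\int\|\varphi\|^2\dd D_\theta\le\epsilon^2\int w^2\dd D_\theta=\epsilon^2$. Hence
\[
\int\varphi\varphi^\top\dd Q_{F,t}\le\Cov(\psi)+\epsilon^2I,
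\]
and Lemma \ref{lem:hilbert} applies. For item 2, fix $c\in\R^d$ and put $\kappa=c^\top Cc$. We construct $f\in\EST$ with $\E_\theta f=c^\top h(\theta)$ for all $\theta$ and $\|f\|_2^2\le\kappa$.

a) \emph{Finitely many constraints.} Put $\Phi_\theta(f)=\int f^2\dd(P+D_\theta)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E_\theta|f|\le(\E_\theta w)\,\Phi_\theta(f)^{1/2}.
\end{equation}
For a finite $F$ containing $\theta_T$, let $\mathscr A_F$ be the convex set of functions $f$ with $\Phi_\theta(f)<\infty$ and $\E_\theta f=c^\top h(\theta)$ for all $\theta\in F$. For a probability vector $t$ on $F$ put
\[
\sigma(t)=\inf_{f\in\mathscr A_F}\sum_{\theta\in F}t_\theta\Phi_\theta(f).
\]
If $t$ has positive entries, the sum is $\int f^2\dd Q_{F,t}$. Apply Lemma \ref{lem:hilbert} to $\Gamma^F$ and $Q_{F,t}$, and multiply the function it provides by $c^\top$. By \eqref{eq:finite} the result lies in $\mathscr A_F$. So $\mathscr A_F\ne\emptyset$ and $\sigma(t)\le\kappa$. This bound extends to every probability vector $t$, because for a positive $t'$ and $0<\eta<1$,
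\[
(1-\eta)\sigma(t)\le\sigma\bigl((1-\eta)t+\eta t'\bigr)\le\kappa .
\]

Let $\delta>0$. The set
\[
\{y\in\R^F:\text{some }f\in\mathscr A_F\text{ has }\Phi_\theta(f)<y_\theta\text{ for all }\theta\in F\}
\]
is nonempty, open, convex, and stable under increasing coordinates. If it missed the point with all coordinates $\kappa+\delta$, a separating hyperplane would give a probability vector with $\sigma(t)\ge\kappa+\delta$. So there is $f_{F,\delta}\in\mathscr A_F$ with $\Phi_\theta(f_{F,\delta})<\kappa+\delta$ for all $\theta\in F$.

b) \emph{All the constraints.} Direct the pairs $(F,\delta)$ by increasing $F$ and decreasing $\delta$, and fix an ultrafilter containing all tails. For each $\theta$, the net $f_{F,\delta}$ is eventually bounded in $L_2(P+D_\theta)$. It therefore has a weak limit $f^\theta$ there along the ultrafilter. We have $\Phi_\theta(f^\theta)\le\kappa$, and $\E_\theta f^\theta=c^\top h(\theta)$ by \eqref{eq:cs}.

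Put $S_\theta=\{p+p_\theta>0\}$. The functions $f^\theta$ and $f^{\theta'}$ are weak limits of the same net in $L_2$ of the minimum of the measures $P+D_\theta$ and $P+D_{\theta'}$. So they agree $\lambda$-a.e.\ on $S_\theta\cap S_{\theta'}$. Since $\lambda$ is $\sigma$-finite, countably many of the sets $S_\theta$ have a union that contains each $S_\theta$ up to a null set. Patch the corresponding functions, and put $f=0$ outside this union. Then $f=f^\theta$ a.e.\ on $S_\theta$ for every $\theta$, and $f$ has the required properties.

c) \emph{Conclusion.} Taking for $c$ the coordinate vectors gives some $\psi\in\UG$. For general $c$ we have $f-c^\top\varphi\in\NUL$, so the projection of $f$ on $\HIL$ is $c^\top\hphi$. Therefore $c^\top C_*c\le\|f\|_2^2\le c^\top Cc$.
\end{proof}

\subsection{Main Theorem}

\begin{THEOREM}[Main Theorem]\label{th:main}
For any dominated family $(P_\theta)_{\theta\in\Theta}$, any $\theta_T\in\Theta$ and any $g:\Theta\to\R^d$, the following are equivalent.
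\begin{enumerate}
\item $\UG$ is not empty.
\item There are $\psi_n\in\UG$ whose covariances converge to a matrix $C_*$ with $C_*\le\Cov(\psi)$ for all $\psi\in\UG$.
\item There is a weight $w$ such that, for all finite real combinations,
\[
\Bigl\|\sum_ia_ih(\theta_i)\Bigr\|\le\int w\,\Bigl|\sum_ia_ip_{\theta_i}\Bigr|\dd\lambda .
\]
\item For some weight $w$, the collection $\W_w$ of regularized Barankin matrices is bounded above.
\item There is $K$ with $\|v\|\le K\|u\|_2$ for all $(u,v)\in\overline\Gamma[P]$.
\item The collection $\W(\overline\Gamma)$ is bounded above.
\item $\overline\Gamma$ is compatible.
\end{enumerate}
When they hold, $C_*$ is the matrix-maximum of $\W(\overline\Gamma)$. It is also the matrix-infimum of the set of matrices that bound some $\W_w$ from above. It is attained by an estimator exactly under the condition in item 3 of Theorem \ref{th:opt}.

Under Hypothesis \ref{hyp:count} we have $\overline\Gamma=\Gamma_{\omega_1}$, and the statements above are also equivalent to:
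\begin{enumerate}
\item[8.] $\W(\Gamma_\alpha)$ is bounded above for every countable ordinal $\alpha$.
\end{enumerate}
Then $C_*\in\W(\Gamma_\alpha)$ for some countable $\alpha$. No single countable $\alpha$ serves for all such families, either for existence or for the value of $C_*$.
\end{THEOREM}

\begin{proof}
Theorem \ref{th:opt} gives $1\Rightarrow2$ and $1\Rightarrow6$, and $2\Rightarrow1$ is trivial. Lemma \ref{lem:hilbert} gives $6\Leftrightarrow5$. Taking $u=0$ gives $5\Rightarrow7$, and Theorem \ref{th:rep} gives $7\Rightarrow1$.

For $1\Rightarrow3$ take $w=1+\|\varphi\|$. Under item 3 the inequality $\|v\|\le\int w\dd|\mu|$ passes from $\Gamma$ to $\overline\Gamma$, so $3\Rightarrow7$. Theorem \ref{th:lmi} gives $1\Leftrightarrow4$. Together with Theorem \ref{th:opt}, it gives the assertions about $C_*$.

Under Hypothesis \ref{hyp:count}, Theorem \ref{th:rep} shows that any finitely many elements of $\overline\Gamma$ lie in one $\Gamma_\alpha$ with $\alpha$ countable. So $8\Rightarrow7$ by Lemma \ref{lem:hilbert}, and $C_*\in\W(\Gamma_\alpha)$ for some such $\alpha$. The implication $6\Rightarrow8$ is trivial. The last assertion is item 1 of Theorem \ref{th:sharp}.
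\end{proof}

\begin{COROLLARY}[Cernuschi-Fr\'{\i}as \cite{CF}]
Under Barankin's postulate the following are equivalent: $\UG\ne\emptyset$; the HRBB condition holds on $\Gamma[P]$; $\W(\Gamma)$ is bounded above; a Barankin-efficient estimator exists. Its covariance is then $\msup\W(\Gamma)$.
\end{COROLLARY}

\begin{proof}
Both $\EST$ and $\MES$ are now $L_2(P)$. By item 1 of Theorem \ref{th:rep}, $\overline\Gamma$ is the norm closure of $\Gamma$. So statement 5 is equivalent to the HRBB condition on $\Gamma[P]$. By item 1 of Theorem \ref{th:opt}, $\hphi$ represents $\Gamma$. Lemma \ref{lem:hilbert} gives the rest.
\end{proof}

\begin{COROLLARY}
Suppose that $\Theta$ is finite, as in \cite{TA}, or that the sample space is countable and discrete and each $P_\theta$ has finite support. Then $\UG\ne\emptyset$ if and only if $\Gamma$ is compatible, and in that case $C_*$ is the matrix-maximum of $\W(\Gamma)$.
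\end{COROLLARY}

\begin{proof}
Hypothesis \ref{hyp:count} holds. In the second case, choose for each point charged by the family one law that charges it. In both cases a dominated sequence in $\Gamma$ lies in a finite dimensional subspace of $\Gamma$. Hence $\overline\Gamma=\Gamma_{\omega_1}=\Gamma$.
\end{proof}

\begin{OBSERVATION}\label{obs:undom}
For undominated families a criterion has to involve the measurable sets themselves. For instance, if $P_\theta=\delta_\theta$ on $\R$, then $\UG\ne\emptyset$ means that $g$ is Borel. Replace $\int w\dd|\mu|$, in \eqref{eq:semi} and in statement 3, by the seminorms
\[
\sum_{j\geq1}c_j|\mu(A_j)|,\qquad c_j\ge0,\quad A_j\text{ measurable},\quad\sum_jc_j1_{A_j}\in\EST .
\]
By $\ell_1^*=\ell_\infty$, a functional bounded by such a seminorm is given by a function $\sum_jr_jc_j1_{A_j}\in\EST$ with $|r_j|\le1$. Conversely, every $f\in\EST$ defines a continuous functional, because $f^+$ and $f^-$ are countable nonnegative combinations of indicators. So items 1 and 2 of Theorem \ref{th:rep} remain true. With this change, Theorem \ref{th:opt} and the equivalence of statements 1, 2, 3, 5, 6 and 7 hold, with the same proofs, for every family of probability measures.
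\end{OBSERVATION}

\appendix
\section{APPENDIX}

\begin{THEOREM}[Krein--\v Smulian, {\cite[IV.6.4]{Sch}}]\label{app:KS}
A convex subset of the dual of a Fr\'echet space is weak$^*$ closed if its intersection with the polar of every neighborhood of zero is weak$^*$ closed.
\end{THEOREM}

A \emph{tree} on $\N$ is a set of finite sequences that contains all initial segments of its members. The set of trees carries the topology of pointwise convergence of indicator functions.

\begin{THEOREM}[{\cite[Theorem 27.1]{Kec}}]\label{app:tree}
The trees on $\N$ that have an infinite branch form a complete analytic set.
\end{THEOREM}

\begin{LEMMA}\label{app:entire}
Let $J$ be an entire function which, in each of the half-planes $\pm\operatorname{Re}t>0$, is a quotient of bounded analytic functions. If $J(t)=O(|t|^a)$ on the real axis as $|t|\to\infty$, with $a\ge0$, then $J$ is a polynomial of degree at most $a$.
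\end{LEMMA}

\begin{proof}
We may assume that $J$ is not identically zero. By Krein's theorem \cite[Chapter 6]{RR}, an entire function with the stated quotient property is of exponential type, and its type is the larger of the two numbers $\limsup_{t\to\pm\infty}|t|^{-1}\log|J(t)|$. So the type is zero. An entire function of zero exponential type that is $O(|t|^a)$ on a line is a polynomial of degree at most $a$, see \cite[Section 6.2]{Boas}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APT} M. Akahira, M. L. Puri and K. Takeuchi, \emph{Bhattacharyya bound of variances of unbiased estimators in non-regular cases}, Ann. Inst. Statist. Math. \textbf{38} (1986), 35--44.

\bibitem{Bar} E. W. Barankin, \emph{Locally best unbiased estimates}, Ann. Math. Statist. \textbf{20} (1949), 477--501.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{CF} B. Cernuschi-Fr\'{\i}as, \emph{Barankin vector locally best unbiased estimates}, arXiv:1706.10062 (2017).

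\bibitem{HS} A. J. Humphreys and S. G. Simpson, \emph{Separable Banach space theory needs strong set existence axioms}, Trans. Amer. Math. Soc. \textbf{348} (1996), 4231--4255.

\bibitem{Isii} K. Isii, \emph{Inequalities of the types of Chebyshev and Cram\'er--Rao and mathematical programming}, Ann. Inst. Statist. Math. \textbf{16} (1964), 277--293.

\bibitem{JSH} A. Jung, S. Schmutzhard and F. Hlawatsch, \emph{The RKHS approach to minimum variance estimation revisited: variance bounds, sufficient statistics, and exponential families}, arXiv:1210.6516.

\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{LC} L. Le Cam, \emph{On the variance of estimates with prescribed expectations}, Technical Report 393, Department of Statistics, University of California, Berkeley.

\bibitem{Mal} B. Malgrange, \emph{Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution}, Ann. Inst. Fourier \textbf{6} (1956), 271--355.

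\bibitem{Ost} M. I. Ostrovskii, \emph{Weak$^*$ sequential closures in Banach space theory and their applications}, arXiv:math/0203139.

\bibitem{Pit} T. S. Pitcher, \emph{A more general property than domination for sets of probability measures}, Pacific J. Math. \textbf{15} (1965), 597--611.

\bibitem{RR} M. Rosenblum and J. Rovnyak, \emph{Topics in Hardy Classes and Univalent Functions}, Birkh\"auser, 1994.

\bibitem{Sch} H. H. Schaefer, \emph{Topological Vector Spaces}, Springer, 1971.

\bibitem{Stein} C. Stein, \emph{Unbiased estimates with minimum variance}, Ann. Math. Statist. \textbf{21} (1950), 406--415.

\bibitem{TA} K. Takeuchi and M. Akahira, \emph{A note on minimum variance}, Metrika \textbf{33} (1986), 85--91.

\end{thebibliography}

\end{document}
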